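\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\HH}{\mathcal H}

\title{$\Theta(N)$ Smooth Determinants Are Necessary and Sufficient for
Stable Representation of Anti-symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The wave function of $N$ fermions in $\R^d$ is often modeled as a sum of $K$
anti-symmetric (AS) functions multiplied by symmetric factors. \citet{ye}
reached $K=dN+1$ with non-smooth AS functions and asked whether so many
determinants are needed. Later work approximates with one or two, but places no
bound on the factors. We prove that for smooth AS functions and bounded factors
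the answer is $\Theta(N)$ in every fixed dimension $d\ge2$. An explicit paired
state requires $(N-1)/8$ generalized Slater determinants, even if their orbitals
are complex, depend on all particles, and are tailored to the state. Any real
smooth universal basis has at least $N-1$ elements, and in the plane the optimum
is exactly $N$ for odd $N$. Conversely, $dN+1$ fixed Slater determinants
represent every smooth AS function, and together they cost about as much as one.
The lower bounds come from the odd degree of the punctual Hilbert scheme.
\end{abstract}

\section{Introduction}

Quantum Monte Carlo simulation of electrons starts from a trial wave function,
which must change sign when two electrons are exchanged \citep{foulkes}. The
classical choice is a short sum of Slater determinants times a symmetric Jastrow
factor. Neural wave functions keep this form, but let the orbitals or the factors
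depend on the whole configuration \citep{pfau,hermann,fu}. Determinants are
expensive, so one wants to know how many a universal ansatz needs.

\citet{hutter} showed that one continuous generalized determinant is enough on
the line. In higher dimensions, \citet{ye} represented every continuous AS
function with $dN+1$ fixed basis functions, and also with $dN+1$ generalized
determinants. They left necessity open and expected that the number could be
lowered. For approximation it can be. \citet{fu} needs two fixed determinants in
the plane, and \citet{carleo} need one in the energy norm for $d\le3$.

Each of these constructions has a singular ingredient. The basis of \citet{ye}
is discontinuous at collisions, and their orbitals contain $N$-th roots.
\citet{fu} and \citet{carleo} use polynomial determinants, but their symmetric
factors may diverge as the error tends to zero. The orbitals produced by a smooth
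network have no such singularities, and one would like the factors to stay
bounded as the accuracy improves.

In this work we determine the order of $K$ under these two requirements. We prove
a \emph{linear lower bound} for arbitrary smooth AS bases, and a second one for
generalized determinants that may be chosen after the target is known. We also
construct $dN+1$ polynomial Slater determinants that meet both requirements. Thus
the linear count of \citet{ye} has the right order in the smooth setting, and a
universal smooth determinant ansatz with $o(N)$ terms must blow up on some state.

\section{Preliminary}

Let $N\ge2$ and $d\ge2$. A configuration is $\X=(X_1,\dots,X_N)\in\R^{N\times d}$.
We fix a closed ball $B\subset\R^d$ of positive radius centered at $0$. Throughout,
\emph{smooth} means of class $C^r$ on $B^N$ with $r=N(N-1)$, and $\|\cdot\|_r$ is
the corresponding norm. The targets in our lower bounds are $C^\infty$ and the
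bases in our upper bounds are polynomial.

\paragraph{Anti-Symmetry.}
A function is AS if permuting the particles multiplies it by the sign of the
permutation. Such a function vanishes on the collision set
$\Omega=\{\X: X_i=X_j\text{ for some }i\ne j\}$.

\paragraph{(Generalized) Slater determinant.}
A Slater determinant is $\det[\psi_j(X_i)]_{i,j\le N}$. A generalized Slater
determinant \citep{pfau} is
\[
\Phi(\X)=\det\big[\psi_j(X_i\mid X_{\ne i})\big]_{i,j\le N},
\]
where each orbital $\psi_j$ is symmetric in the particles after the bar.
Equivalently, each column is an \emph{equivariant} function of $\X$: permuting
the particles permutes its entries in the same way. We call $\Phi$ smooth if its
orbitals are smooth.

\paragraph{Representing AS functions.}
Given AS functions $f=(f_1,\dots,f_K)$, consider the ansatz
\begin{equation}\label{eq:ansatz}
\Psi(\X)=\sum_{k=1}^K f_k(\X)\,g_k(\X),\qquad g_k\text{ symmetric}.
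\end{equation}
If the $f_k$ have no common zero outside $\Omega$, it is solved there by
$g_k=\overline{f_k}\Psi/|f|^2$. The key lemma of \citet{ye} states that the
products $\prod_{i<j}y_k^\top(X_i-X_j)$ have this zero-set property for $dN+1$
random directions $y_k$. The property does not control $g_k$ near $\Omega$.

We call a family $f$ of smooth AS functions a \emph{stable basis} on $B$ if every
smooth AS function $\Psi$ has the form \eqref{eq:ansatz} on $B^N$ with
\emph{bounded} $g_k$. We study the following question.

\smallskip\noindent\emph{How large must a stable basis be, and can fewer terms be
used if they are smooth generalized Slater determinants adapted to the target?}

\section{$\Theta(N)$ Stable Anti-symmetric Representation}

\paragraph{AS basis.}
Let $P$ be the space of real polynomials on $\R^d$ of degree less than $N$, with
the monomials as an orthonormal basis. Let $M(\X):P\to\R^N$ be evaluation at
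$X_1,\dots,X_N$. It is onto exactly when $\X\notin\Omega$. For a set $S$ of $N$
monomials, let $\Delta_S(\X)$ be the corresponding minor of $M(\X)$. The vector
$\Delta(\X)=(\Delta_S(\X))_S\in\Lambda^NP$ is the exterior product of the rows of
$M(\X)$. Its length measures how fast smooth AS functions must vanish at
collisions.

\begin{lemma}[Division]\label{lem:div}
Every smooth AS function can be written as
$\Psi(\X)=\sum_S c_S(\X)\Delta_S(\X)$ on $B^N$, where the $c_S$ are continuous and
$|c_S|\le C\|\Psi\|_r$. The constant $C$ depends only on $N$, $d$ and $B$.
\end{lemma}

The proof uses Kergin interpolation and is given in Appendix~\ref{app:div}. As a
consequence, stability is the same as robustness of the zero-set property.

\begin{lemma}[Stability Criterion]\label{lem:crit}
For smooth AS functions $f=(f_1,\dots,f_K)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $f$ is a stable basis on $B$.
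\item[(b)] $|f|\ge c|\Delta|$ on $B^N$ for some $c>0$.
\item[(c)] No AS family sufficiently close to $f$ in $\|\cdot\|_r$ has a common
zero in $B^N\setminus\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying (a) to each $\Delta_S$ gives (b). Assume (b). Put
$g_k=\overline{f_k}\Psi/|f|^2$ outside $\Omega$ and $g_k=0$ on $\Omega$.
Lemma~\ref{lem:div} bounds these factors by a multiple of $\|\Psi\|_r$, which
gives (a). The same lemma gives $|f'-f|\le C'\|f'-f\|_r|\Delta|$ for any smooth AS
family $f'$, and hence (c).

If (b) fails, there are $\X^\nu\in B^N\setminus\Omega$ with
$|f(\X^\nu)|/|\Delta(\X^\nu)|\to0$. The families
\[
f(\X)-f(\X^\nu)\,\frac{\langle\Delta(\X^\nu),\Delta(\X)\rangle}{|\Delta(\X^\nu)|^2}
\]
converge to $f$ and vanish at $\X^\nu$. So (c) fails.
\end{proof}

For $N\ge3$, no number of products $\prod_{i<j}h(X_i,X_j)$ with $h$ smooth and AS
is stable. They vanish to order at least $N(N-1)/2$ at $\X=0$, while the minor of
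$1,x_1,\dots,x_1^{N-2},x_2$ has smaller degree. A different basis is needed.

\paragraph{Stable anti-symmetric ansatz.}
Let $P'\subset P$ be spanned by the monomials $x^\alpha$ with
$\prod_l(\alpha_l+1)\le N$. Draw independent standard Gaussian elements
$q_{jl}\in P'$ for $1\le j\le N$ and $0\le l\le d$. Fix distinct reals
$t_1,\dots,t_{dN+1}$, and define
\begin{equation}\label{eq:basis}
q_j^t=\sum_{l=0}^d t^lq_{jl},\qquad
f_k(\X)=\det\big[q_j^{t_k}(X_i)\big]_{i,j\le N}.
\end{equation}

\begin{theorem}[Stable Universality]\label{thm:upper}
With probability one, the $dN+1$ Slater determinants \eqref{eq:basis} form a
stable basis on every ball. If $d=2$, each ball also has a stable basis of $N$
Slater determinants with real polynomial orbitals.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The factors $g_k$ from
Lemma~\ref{lem:crit} are smooth outside $\Omega$. To make them smooth everywhere,
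multiply them by $\eta_\varepsilon=\prod_{i<j}\eta(|X_i-X_j|/\varepsilon)$, where
$\eta$ is a $C^\infty$ function with values in $[0,1]$, equal to $0$ on $[0,1]$
and to $1$ on $[2,\infty)$. The ansatz becomes $\eta_\varepsilon\Psi$. Since
$|\Psi|\le C\min_{i\ne j}|X_i-X_j|$, the function $\Psi\nabla\eta_\varepsilon$ is
uniformly bounded, and the volume of its support tends to zero. Hence
$\eta_\varepsilon\Psi\to\Psi$ uniformly and in $H^1(B^N)$, with a bound on the
factors that does not depend on the accuracy.

\paragraph{Computation of the construction.}
Fix $d$, and let $\omega<2.38$ be an admissible exponent for matrix
multiplication. As $\dim P'\le N(1+\ln N)^{d-1}$, the $d+1$ matrices
$[q_{jl}(X_i)]_{i,j}$ can be formed in $\tilde{\mathcal O}(N^\omega)$ arithmetic
operations. The matrix $[q_j^t(X_i)]$ has degree at most $d$ in $t$, so its
determinant can be computed as a polynomial in $t$ within the same bound
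\citep{lnz}. Evaluating it at all $t_k$ takes $\mathcal O(N^2)$ more operations.
Up to logarithms, the whole basis costs as much as one dense determinant.

\paragraph{Shapes of a collision.}
For $\X\notin\Omega$, let $E(\X)=(\ker M(\X))^\perp\subset P$. This space has
dimension $N$, and $\Delta(\X)$ spans the line $\Lambda^NE(\X)$. By the
Cauchy--Binet formula, the isomorphism $M(\X):E(\X)\to\R^N$ multiplies volumes by
$|\Delta(\X)|$. With $\pi_E$ the orthogonal projection onto $E$, we get for all
$p_1,\dots,p_N\in P\otimes\C$
\begin{equation}\label{eq:vol}
\big|\det[p_j(X_i)]\big|
=|\Delta(\X)|\;\big|\pi_{E(\X)}p_1\wedge\dots\wedge\pi_{E(\X)}p_N\big|.
\end{equation}

Let $\HH(N,d)$ be the closure of $\{(\X,E(\X)):\X\notin\Omega\}$ in
$\R^{N\times d}\times\mathrm{Gr}_N(P)$, and let $\HH_0(N,d)$ be its fiber over
$\X=0$. A point of this fiber records how the particles approached the origin.
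The spaces $E$ form a real vector bundle over $\HH(N,d)$, also denoted $E$. We
write $w_i$ for Stiefel--Whitney classes. Both lower bounds rest on the next lemma.

\begin{lemma}[Odd Cycle]\label{lem:odd}
For every odd $n$ there are a closed manifold $T$ and a continuous map
$T\to\HH_0(n,2)$ such that the pullback $w\in H^1(T;\mathbb Z/2)$ of $w_1(E)$
satisfies $w^{n-1}\ne0$.
\end{lemma}

We prove it in Appendix~\ref{app:odd}. The idea is to let $n$ particles collide
along a plane curve. The limits sweep out a variety of dimension $n-1$ and degree
$n^{n-2}$. This degree is odd, so $n-1$ real linear equations on the variety
always have a real solution.

We combine the lemma with the standard cup-length principle:
\begin{equation}\label{eq:cup}
\text{if a class $u$ vanishes on each of $K$ open sets covering $T$, then $u^K=0$.}
\end{equation}
Indeed, $u$ lifts to the cohomology relative to each set, and the product of the
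lifts lies in $H^*(T,T)=0$.

\paragraph{Size of a stable basis.}
Identify $\R^2$ with the first coordinate plane in $\R^d$. For
$\Y\in\R^{n\times2}$, the symbols $M(\Y)$, $\Delta(\Y)$ and $E$ refer to the
constructions above with $(N,d)$ replaced by $(n,2)$. Fix distinct points
$0,a,z_1,z_2,z_3$ inside $B$. Choose a real $\chi\in C_c^\infty(\R^d)$ that equals
$1$ near $0$ and whose translates to these five points have disjoint supports in
$B$. Put $u_\alpha(x)=\chi(x)x_1^{\alpha_1}x_2^{\alpha_2}$.

\begin{theorem}[Basis Lower Bound]\label{thm:basis}
A real-valued stable basis has $K\ge N$ elements if $N$ is odd, and $K\ge N-1$ if
$N$ is even. For a complex-valued stable basis the same bounds hold for $2K$. In
particular, for $d=2$ and odd $N$, the smallest real stable basis has exactly $N$
elements.
\end{theorem}

\begin{proof}
Taking real and imaginary parts reduces the complex case to the real one. If $N$
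is odd, let $n=N$ and $\X=\Y$. Otherwise let $n=N-1$ and $\X=(\Y,z_1)$. The
functions $F_k(\Y)=f_k(\X)$ are smooth and AS near $\Y=0$.

Let $S$ be a set of $n$ planar monomials of degree less than $n$. Form the Slater
determinant of the orbitals $u_\alpha$, $\alpha\in S$, adding $\chi(\cdot-z_1)$ if
$N$ is even. Near $\Y=0$ it equals $\Delta_S(\Y)$. Stability therefore gives
$|\Delta(\Y)|\le C|F(\Y)|$ there.

By Lemma~\ref{lem:div} on a small disk, $F_k=\langle c_k,\Delta\rangle$ with $c_k$
continuous. Divide the inequality by $|\Delta(\Y)|$ and let $\Y\to0$. For each
$E\in\HH_0(n,2)$, we find that some linear form $\langle c_k(0),\cdot\rangle$ is
nonzero on $\Lambda^nE$. So $T$ is covered by $K$ open sets on each of which
$\Lambda^nE$ is trivial and $w$ vanishes. By \eqref{eq:cup} we have $w^K=0$, and
Lemma~\ref{lem:odd} gives $K\ge n$. The last assertion follows from
Theorem~\ref{thm:upper}.
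\end{proof}

By Lemma~\ref{lem:crit}, any smaller smooth family acquires a common zero outside
$\Omega$ under an arbitrarily small perturbation. After that, no choice of factors
makes it universal.

\paragraph{Representation via Determinant Ansatz.}
We now allow the AS functions to depend on the target. Let $n$ be the largest odd
integer with $2n\le N$, and let $s=N-2n\le3$. Define
\begin{equation}\label{eq:target}
\Psi_*(\X)=\sum_S\det\Big[\big(u_\alpha(X_i)\big)_{\alpha\in S},\
\big(u_\alpha(X_i-a)\big)_{\alpha\in S},\
\big(\chi(X_i-z_l)\big)_{l\le s}\Big]_{i\le N},
\end{equation}
where $S$ runs over the sets of $n$ planar monomials of degree less than $n$. This
function is real, AS, compactly supported and $C^\infty$. When $s=0$ it is, up to
sign, the paired state $\mathrm{Pf}[\gamma(X_i,X_j)]$ with
$\gamma(x,y)=\sum_{|\alpha|<n}\big(u_\alpha(x)u_\alpha(y-a)-u_\alpha(y)u_\alpha(x-a)\big)$.

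\begin{theorem}[Determinant Lower Bound]\label{thm:det}
Suppose that $\Psi_*=\sum_{k=1}^Kg_k\Phi^k$ almost everywhere on $B^N$, where the
$g_k$ are bounded functions and the $\Phi^k$ are smooth generalized Slater
determinants with complex orbitals. Then $K\ge(N-1)/8$. If the orbitals are real,
then $K\ge(N-1)/4$.
\end{theorem}

We first show that orbitals give sections of $E$ that survive the collision.

\begin{lemma}[Extension]\label{lem:ext}
Let $\psi$ be an equivariant $\C^n$-valued function of class $C^{n(n-1)}$ near
$0\in\R^{n\times2}$. There is a continuous section $p$ of $E\otimes\C$ on a
neighborhood of $\HH_0(n,2)$ in $\HH(n,2)$ such that $M(\Y)p=\psi(\Y)$ whenever
$\Y\notin\Omega$. If $\psi$ is real, so is $p$.
\end{lemma}

\begin{proof}
For $\Y\notin\Omega$ the equation has a unique solution $p\in E(\Y)\otimes\C$. Such
points are dense, so it suffices to extend $p$ locally. Work on the open set where
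the Pl\"ucker coordinate of $E$ indexed by $S$ is nonzero. There $p=\pi_Eq$, where
$q$ is the combination of the monomials in $S$ that solves $M(\Y)q=\psi(\Y)$.

By Cramer's rule, each coefficient of $q$ is $G/\Delta_S$, where $G$ is the minor
$\Delta_S$ with one column replaced by $\psi$. Equivariance makes $G$ an AS
function. Lemma~\ref{lem:div} gives
$G/\Delta_S=\sum_{S'}c_{S'}(\Y)\,\Delta_{S'}/\Delta_S$ with continuous $c_{S'}$.
The ratios $\Delta_{S'}/\Delta_S$ are ratios of Pl\"ucker coordinates of $E$, so
they are continuous on the whole open set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By continuity, the hypothesis implies
\begin{equation}\label{eq:dom}
|\Psi_*|\le C\sum_{k=1}^K|\Phi^k|\qquad\text{everywhere on }B^N,
\end{equation}
and this is all we use. Consider two copies of one small planar cluster,
\[
\X=(Y_1,\dots,Y_n,\ Y_1+a,\dots,Y_n+a,\ z_1,\dots,z_s).
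\]
For $\Y$ near $0$ the matrices in \eqref{eq:target} are block diagonal, so
\begin{equation}\label{eq:square}
\Psi_*(\X)=\sum_S\Delta_S(\Y)^2=|\Delta(\Y)|^2.
\end{equation}

Split each column of the matrix of $\Phi^k$ into blocks of lengths $n$, $n$ and
$s$. Permuting $\Y$ permutes both clusters in the same way. Hence the first two
blocks are equivariant functions of $\Y$, and Lemma~\ref{lem:ext} applies to each.
Let $V=E\oplus E\oplus\R^s$. We obtain continuous sections $v_1^k,\dots,v_N^k$ of
$V\otimes\C$ near $\HH_0(n,2)$ whose images under $M(\Y)\oplus M(\Y)\oplus I_s$ are
the columns. For $\Y\notin\Omega$ this map multiplies volumes in $V$ by
$|\Delta(\Y)|^2$. Thus
\[
|\Phi^k(\X)|=|\Delta(\Y)|^2\;|v_1^k\wedge\dots\wedge v_N^k|.
\]
Together with \eqref{eq:dom} and \eqref{eq:square}, this gives
$\sum_k|v_1^k\wedge\dots\wedge v_N^k|\ge1/C$ for small $\Y\notin\Omega$. By
continuity the inequality also holds on $\HH_0(n,2)$.

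It follows that $T$ is covered by $K$ open sets on each of which $V\otimes\C$ is
trivial. As a real bundle, $V\otimes\C$ is $E^{\oplus4}\oplus\R^{2s}$. Its total
Stiefel--Whitney class is
\[
(1+w+w_2(E)+\cdots)^4=1+w^4+w_2(E)^4+\cdots.
\]
So $w^4$ vanishes on each open set, and $w^{4K}=0$ by \eqref{eq:cup}.
Lemma~\ref{lem:odd} gives $4K\ge n$. Since $n$ is odd, $4K\ge n+1\ge(N-1)/2$.

With real orbitals, $V$ itself is trivial on each open set. Now $w_2(V)=w^2$, and
the same argument gives $2K\ge n+1$.
\end{proof}

The obstruction persists for approximation in $L^2$, and therefore in the energy
norm.

\begin{corollary}[Blow-up]\label{cor:blow}
Let $K<(N-1)/8$, and suppose that $\sum_{k=1}^Kg_k^\nu\Phi^{k,\nu}\to\Psi_*$ in
$L^2(B^N)$, where $\Phi^{k,\nu}$ is a generalized Slater determinant with orbitals
$\psi_j^{k,\nu}$. Then
$\max_k\|g_k^\nu\|_\infty+\max_{j,k}\|\psi_j^{k,\nu}\|_{r+1}\to\infty$.
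\end{corollary}

\begin{proof}
Otherwise both terms are bounded along a subsequence. Along a further subsequence,
the sums converge almost everywhere, and the orbitals converge in $C^r$ by the
Arzel\`a--Ascoli theorem. The limiting determinants satisfy \eqref{eq:dom}, which
was just shown to force $K\ge(N-1)/8$.
\end{proof}

\paragraph{Comparison with earlier work.}
\citet{carleo} suggest that extra determinants serve to improve the conditioning
of the symmetric factor. Corollary~\ref{cor:blow} shows that linearly many are
needed even to keep it bounded. This holds already in the plane, where the complex
Vandermonde determinant used by \citet{fu} vanishes only on $\Omega$. The lower
bounds of \citet{huang} and \citet{zweig} concern sums of determinants without
arbitrary bounded factors.

Several ingredients have classical sources. The link between AS polynomials and
the Hilbert scheme is due to \citet{haiman}. The complex-algebraic analogue of
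condition (b) defines a reduction of an ideal \citep{nr}, and there the minimal
size is governed by dimension. Over the reals, dimension gives only an upper bound.
We replace it by a parity argument in the tradition of \citet{behrend} and
\citet{bh}. Stiefel--Whitney classes were applied to interpolation at distinct
points by \citet{ch}. Our dimension count for Theorem~\ref{thm:upper} follows the
pattern of the key lemma of \citet{ye}, with $\HH(N,d)$ in place of the
configuration space.

\section{Conclusion}

In every fixed dimension $d\ge2$, representing all smooth AS functions with bounded
factors takes $\Theta(N)$ smooth terms. This holds for arbitrary fixed bases, for
Slater determinants, and for generalized Slater determinants adapted to the target.
Our lower bounds use smoothness, so they do not settle the question of \citet{ye}
for merely continuous orbitals. Our upper bound does not cover targets with cusps,
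and we have not estimated how the bound on the factors grows with $N$. The leading
constant for $d\ge3$ is also left open.

\appendix

\section{Proof of Lemma \ref{lem:div}}\label{app:div}

We recall the interpolation operator of \citet{kergin}, in the integral form of
\citet{micchelli}. Let $\Sigma_m=\{\tau\in[0,1]^m:\sum_j\tau_j\le1\}$. For
$\X\in B^N$ and $u\in C^{N-1}(B)$, set
\[
(\mathcal K_\X u)(x)=\sum_{m=0}^{N-1}\int_{\Sigma_m}
D^mu\Big(X_1+\sum_{j=1}^m\tau_j(X_{j+1}-X_1)\Big)[x-X_1,\dots,x-X_m]\,d\tau,
\]
where the term $m=0$ is $u(X_1)$. This is a polynomial of degree less than $N$,
and its coefficients depend continuously on $\X$, also at collisions.

It agrees with $u$ at every $X_i$. To see this, first take $u(x)=h(y^\top x)$ with
$h$ a polynomial. The Hermite--Genocchi formula turns the sum into Newton's
interpolation formula for $h$ at the nodes $y^\top X_i$. Such functions $u$ span
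all polynomials, which are dense in $C^{N-1}(B)$.

\begin{proof}
Fix $\X\in B^N$ and apply $\mathcal K_\X$ in each of the $N$ arguments of $\Psi$.
This uses derivatives of total order at most $N(N-1)$, and the operators in
different arguments commute. The result $Q_\X$ is a polynomial of degree less than
$N$ in each argument. It is AS, because $\Psi$ is AS and the same operator acts in
every argument. Therefore $Q_\X=\sum_Sc_S(\X)\Delta_S$ for unique numbers $c_S(\X)$.

Each $c_S(\X)$ is a finite sum of polynomials in $\X$ times integrals of
derivatives of $\Psi$, evaluated at convex combinations of the $X_i$. So $c_S$ is
continuous and bounded by $C\|\Psi\|_r$. Finally, $Q_\X$ agrees with $\Psi$ on the
grid $\{X_1,\dots,X_N\}^N$, which contains $\X$. Evaluating at $\X$ proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:odd}}\label{app:odd}

The \emph{punctual Hilbert scheme} $Z_n$ is the projective variety of ideals
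$I\subset\C[x,y]$ of codimension $n$ that contain $(x,y)^n$. It is defined over
$\R$. Let $L$ be the line bundle on $Z_n$ with fiber $\Lambda^n(\C[x,y]/I)$. We use
two published facts.

\begin{enumerate}
\item[(F1)] $Z_n$ is irreducible of dimension $n-1$ \citep{briancon}.
\item[(F2)] The Euler characteristic of $L^{\otimes m}$ on $Z_n$ is
$\frac1{mn+1}\binom{mn+n}{n}$ for $m\ge1$. Indeed, \citet{haiman} identifies its
torus-equivariant version with the higher $q,t$-Catalan number, whose value at
$q=t=1$ is given by \citet{gh}.
\end{enumerate}
The leading term in (F2) is $n^{n-2}m^{n-1}/(n-1)!$. Hence the top
self-intersection number of $L$ is $n^{n-2}$. For example, $Z_2$ is a line and
$Z_3$ is a cone over a twisted cubic.

\begin{proof}
For $n=1$, take $T$ to be a point. Let $n\ge3$ be odd, and let $P$ be the space of
real polynomials in $x,y$ of degree less than $n$. For every $I\in Z_n$ the map
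$P\otimes\C\to\C[x,y]/I$ is onto. Thus $I\mapsto E_I=(I\cap P)^\perp$ is a
continuous map $Z_n(\R)\to\mathrm{Gr}_n(P)$, and $\Lambda^nE_I$ is identified with
the real part of the fiber of $L$. Moreover, the elements of $\Lambda^nP$ define
real sections of $L$ with no common zero on $Z_n$.

Choose a projective resolution of singularities $\rho:\tilde Z\to Z_n$ defined over
$\R$ \citep{hironaka}, and let $T=\tilde Z(\R)$. This is a closed manifold of
dimension $n-1$, possibly disconnected. We map $t\in T$ to $E_{\rho(t)}$ and check
two claims.

\textbf{a. The image lies in $\HH_0(n,2)$.}
Let $U\subset Z_n$ be the Zariski open set where $1,x,\dots,x^{n-1}$ is a basis of
the quotient. Its points are the ideals
\[
I_b=\big(x^n,\ y-b(x)\big),\qquad b(x)=b_1x+\dots+b_{n-1}x^{n-1},
\]
and its real points are those with $b$ real. For real $b$, consider the linear maps
\[
R_\varepsilon:P\to\R[x]_{<n},\qquad
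p\mapsto p(x,b(x))\bmod\prod_{i=1}^n(x-i\varepsilon).
\]
They are onto and depend continuously on $\varepsilon\ge0$, so their kernels do too.
The kernel of $R_0$ is $I_b\cap P$. For $\varepsilon>0$ the kernel is
$\ker M(\Y^\varepsilon)$, where $Y_i^\varepsilon=(i\varepsilon,b(i\varepsilon))$ are
distinct real points that tend to $0$. Hence $E_{I_b}\in\HH_0(n,2)$.

By (F1), the complement of $\rho^{-1}(U)$ in $\tilde Z$ has dimension at most $n-2$.
Its real points are therefore nowhere dense in $T$. Since $\HH_0(n,2)$ is closed,
it contains the image of all of $T$.

\textbf{b. $w^{n-1}\ne0$.}
Choose $n-1$ elements of $\Lambda^nP\otimes\C$ and view them as sections of
$\rho^*L$. This linear system has no base points. By Bertini's theorem, for all
choices in a nonempty Zariski open set, the sections meet transversally in finitely
many points. Real choices are Zariski dense, so we can take the sections real. As
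$\rho$ is birational, they have exactly $n^{n-2}$ common zeros.

Complex conjugation pairs the non-real zeros, and $n^{n-2}$ is odd. So an odd
number of zeros lie on $T$. At each of them the Jacobian is a real invertible
matrix, so the zero is also transverse on $T$. We have obtained a section of
$(\Lambda^nE)^{\oplus(n-1)}$ over $T$ with an odd number of zeros, all transverse.
The top Stiefel--Whitney class of this bundle is $w^{n-1}$, and its value on $[T]$
is the number of zeros modulo $2$. Hence $w^{n-1}\ne0$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We need two preparations. The first shows that the small space $P'$ can
interpolate in every collision limit.

\begin{lemma}\label{lem:ideal}
Let $(\X,E)\in\HH(N,d)$. Then $E^\perp=J\cap P$ for an ideal
$J\subset\R[x_1,\dots,x_d]$ of codimension $N$, and $\pi_E(P')=E$. If $\X=0$, then
$J$ contains all monomials of degree $N$.
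\end{lemma}

\begin{proof}
Choose $\X^\nu\notin\Omega$ with $(\X^\nu,E(\X^\nu))\to(\X,E)$. Let $I_\nu$ be the
ideal of polynomials vanishing at the points of $\X^\nu$, and let $P_m$ be the space
of polynomials of degree at most $m$. For $m\ge N-1$, the space $I_\nu\cap P_m$ has
codimension $N$ in $P_m$. After passing to a subsequence, it converges to a subspace
$J_m$ for every such $m$. We have $J_{N-1}=E^\perp$, $J_m\subset J_{m+1}$ and
$x_lJ_m\subset J_{m+1}$. So $J=\bigcup_mJ_m$ is an ideal.

For $u\in P_m$, the polynomial $u-\mathcal K_{\X^\nu}u$ lies in $I_\nu\cap P_m$. Its
limit $u-\mathcal K_\X u$ lies in $J_m$, and thus $P_m=P+J_m$. It follows that
$J_m\cap P$ has codimension $N$ in $P$, so it equals $E^\perp$. Therefore
$\R[x_1,\dots,x_d]/J\cong P/E^\perp\cong E$.

For any monomial order, the monomials outside the initial ideal of $J$ form a basis
of this quotient. There are $N$ of them, and they are closed under taking divisors.
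Since $x^\alpha$ has $\prod_l(\alpha_l+1)$ monomial divisors, they all lie in $P'$.
Hence $\pi_E(P')=E$.

If $\X=0$, the monomial $x_{l_1}\cdots x_{l_N}$ is the limit of
$\prod_i(x_{l_i}-X^\nu_{i,l_i})\in I_\nu$, so it lies in $J$.
\end{proof}

The second fact is known \citep{dd}. We include a short argument.

\begin{lemma}\label{lem:pencil}
Among real $N\times N$ matrix polynomials $A(t)$ of degree at most $d$, those with
$\det A(t)\equiv0$ form an algebraic set of codimension at least $dN+1$.
\end{lemma}

\begin{proof}
It suffices to prove this over $\C$. View the field $\C(\sigma)$ as a vector space
over $\C(t)$, where $t=\sigma^N$, with basis $1,\sigma,\dots,\sigma^{N-1}$.
Multiplication by a polynomial $p(\sigma)$ of degree at most $dN$ has a matrix of
degree at most $d$ in $t$. Its determinant is nonzero unless $p=0$. So a linear
space of dimension $dN+1$ meets the algebraic cone $\{\det A\equiv0\}$ only at the
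origin. The projective dimension theorem gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the standard rules for the dimension of closures, fibers and projections of
semialgebraic sets \citep{bcr}.

\textbf{a. General $d$.}
The set $\HH=\HH(N,d)$ is the closure of a semialgebraic graph, so it has dimension
$dN$. Call $q=(q_{jl})$ \emph{bad at} $(\X,E)\in\HH$ if
\[
\pi_Eq_1^t\wedge\dots\wedge\pi_Eq_N^t=0\quad\text{for all }t.
\]
By Lemma~\ref{lem:ideal}, the linear map $q\mapsto(\pi_Eq_{jl})$ is onto
$E^{N(d+1)}$. By Lemma~\ref{lem:pencil}, the parameters that are bad at a given
point have codimension at least $dN+1$. The pairs consisting of a point of $\HH$
and a parameter that is bad there thus form a semialgebraic set of smaller dimension
than the parameter space. Its projection to that space has measure zero. So almost
surely $q$ is bad nowhere.

For such $q$, the exterior product above is a nonzero polynomial in $t$ of degree at
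most $dN$. It cannot vanish at all the $t_k$. Hence the continuous function
\[
h(\X,E)=\sum_k\big|\pi_Eq_1^{t_k}\wedge\dots\wedge\pi_Eq_N^{t_k}\big|^2
\]
is positive on $\HH$. For any ball $B$, the part of $\HH$ over $B^N$ is compact, so
$h\ge c^2>0$ there. By \eqref{eq:vol}, $|f|\ge c|\Delta|$ on $B^N$, and
Lemma~\ref{lem:crit} shows that $f$ is stable.

\textbf{b. The plane.}
By Lemma~\ref{lem:ideal}, the set $\HH_0(N,2)$ is contained in the image of
$Z_N(\R)$. By (F1), its dimension is at most $N-1$. Now draw independent standard
Gaussian orbitals $p_j^k\in P'$ for $1\le j,k\le N$, and put $f_k=\det[p_j^k(X_i)]$.

For fixed $E$, each equation $\pi_Ep_1^k\wedge\dots\wedge\pi_Ep_N^k=0$ is a
nontrivial polynomial condition on its own block of parameters. The $N$ equations
together have codimension at least $N$. As in part a, almost surely they have no
common solution $E\in\HH_0(N,2)$.

The Grassmannian is compact and $\HH(N,2)$ is closed. Hence
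$\sum_k|\pi_Ep_1^k\wedge\dots\wedge\pi_Ep_N^k|^2$ is bounded away from zero on the
part of $\HH(N,2)$ over $(\varepsilon B)^N$, for some $\varepsilon>0$. By
\eqref{eq:vol} and the homogeneity of each $\Delta_S$,
\[
|f(\varepsilon\X)|\ge c\,|\Delta(\varepsilon\X)|\ge c'\,|\Delta(\X)|
\qquad\text{on }B^N.
\]
By Lemma~\ref{lem:crit}, the $N$ Slater determinants $f_k(\varepsilon\X)$ form a
stable basis on $B$.
\end{proof}

\end{document}
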